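# A Controllability Classification for Speeding-Up and Slowing-Down Swarms With a Shared Heading

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Speeding-Up and Slowing-Down (SUSD) search method, all agents follow one heading, each at a speed set by its own value of an objective $z$. In this letter, we ask which formations the swarm can reach in continuous time when the heading is a free input. Let $z>0$ be defined on $\mathbb R^d$, $d\ge2$, and be real analytic or smooth with at most linear growth. For speeds proportional to $z$, we prove that any number of distinct agents can be steered exactly to arbitrary distinct targets if and only if $z$ has no period and $z^2$ is not a polynomial of degree at most two. The only aperiodic exceptions are the pseudo-Huber losses, which make the swarm a rigid body in hyperbolic space. We also determine the reachable set for the exponential speed mapping, when $z$ is smooth, the sublevel set of the best initial value is bounded, and the remaining agents lie in one component of its complement.**

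***Index Terms*—Derivative-free optimization, ensemble controllability, broadcast control, Lie algebras of vector fields.**

## I. Introduction

The SUSD strategy searches a scalar field without estimating its gradient. The agents share a heading and differ only in their speeds. The strategy originated in robotic source seeking [2], [3]. The authors of [1] made it an optimizer in $\mathbb R^d$, taking as heading the direction in which the swarm has least variance.

The analysis in [1] concerns the alignment of this heading with the negative gradient. It does not address what the speed law itself permits. The least-variance heading cannot contract the swarm to a point (see Section II). Could another heading do so, or even send each agent to its own target? A swarm of $M$ agents has $Md$ coordinates and only one direction as input, so strong restrictions might be expected.

In broadcast control of robots, identical agents with a common velocity can only translate. The authors of [4] restore controllability with an obstacle, and the authors of [5] use differences between the robots. SUSD agents are identical and move in free space.

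In ensemble control, the authors of [6] prove that generic vector fields can steer any prescribed number of points. In [7], five suitable fields are constructed that work for every number of points. A necessary and sufficient condition is given in [8] for families closed under affine changes of input and output. Further volume-preserving systems are treated in [9], [10]. The SUSD family is neither generic nor affine invariant, and these results do not decide which objectives make it controllable. We know of no earlier classification for it.

This letter makes three contributions:

**i)** For the linear mapping of [1] and positive objectives that are analytic or smooth with at most linear growth, we give an explicit necessary and sufficient condition for controllability at every swarm size.

**ii)** In the controllable case, we show that a swarm of any size can be gathered exponentially fast, once per cycle, at any chosen point by an eventually periodic heading.

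**iii)** For the exponential mapping of [1], we find the exact reachable set under Assumption 2 below.

We use Cartan's method of leading Taylor terms [11], [12]. The passage from pairs of agents to swarms is a Goursat-type argument, familiar from ensemble control on compact groups [13]. The new work is to identify the Lie algebra generated by an arbitrary speed function and to find all its degenerate cases.

## II. Problem Formulation

Let $d\ge2$ and consider

$$\dot x_i=f(x_i)\,v(t),\qquad x_i\in\mathbb R^d,\quad i=1,\dots,M, \tag{1}$$

where the heading $v(t)$ is a piecewise constant unit vector. For a gain $\gamma>0$, the linear and exponential mappings of [1] are

$$f(x_i)=\gamma z(x_i), \tag{2}$$

$$f(x_i)=\gamma\,[1-\exp(\bar z-z(x_i))],\qquad \bar z=\min_j z(x_j). \tag{3}$$

A *formation* is an $M$-tuple of distinct points. It is *reachable* if some heading steers (1) to it in finite time, with no agent escaping to infinity on the way. The swarm is *controllable* if every formation is reachable from every other.

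For comparison, let $C$ be the covariance matrix of the agents, with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_d$. The method of [1] takes $v$ to be an eigenvector for $\lambda_1$. By [1, Eq. (8)], $\dot C=vb^\top+bv^\top$ for a vector $b$. Hence $\operatorname{tr}\dot C=\dot\lambda_1$, and $\lambda_2+\dots+\lambda_d$ is conserved while $\lambda_1$ stays simple. This prevents contraction to a point.

*Assumption 1 (for the linear mapping):* The objective $z:\mathbb R^d\to(0,\infty)$ is real analytic, or it is $C^\infty$ with $z(x)=O(\|x\|)$ at infinity.

*Assumption 2 (for the exponential mapping):* The objective is $C^\infty$, and $\{z\le c\}$ is bounded, where $c=\bar z(0)$. All agents with $z(x_i(0))>c$ lie in one connected component $\Omega$ of $\{z>c\}$.

Under Assumption 2, solve (1) with $\bar z$ frozen at $c$. The set $\{z=c\}$ consists of equilibria, so the agents on it stay fixed and the others remain in $\Omega$. The minimum therefore stays equal to $c$. By uniqueness, this is also the solution for (3).

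Both mappings thus lead to a fixed smooth function $f$ that is positive on a connected open set $\Omega$:

- **Case (L):** $\Omega=\mathbb R^d$ and $f=\gamma z$.
- **Case (E):** $f=\gamma(1-e^{c-z})$ is bounded on $\Omega$ and vanishes on $\partial\Omega$, which is compact and nonempty.

A *period* is a vector $a\ne0$ such that $\Omega+a=\Omega$ and $f(x+a)=f(x)$ on $\Omega$. We call $f$ *exceptional* if it has a period, or if $f^2$ agrees on $\Omega$ with a polynomial of degree at most two.

*Lemma 1:* In case (E), $f$ is not exceptional.

*Proof:* A period would preserve the nonempty compact set $\partial\Omega$, which is impossible. Suppose $f^2=q$ on $\Omega$ with $\deg q\le2$, and let $p\in\partial\Omega$. Then $q(p)=0$ and $\nabla q(p)=2f(p)\nabla f(p)=0$, so $q$ is a quadratic form in $x-p$. For $x\in\Omega$ and $s\ge1$, we get $f(p+s(x-p))=sf(x)$ as long as the ray stays in $\Omega$. The ray therefore never meets $\partial\Omega$, and $f$ is unbounded. This is a contradiction. ∎

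## III. The Lie Algebra of the SUSD Law

For $v\in\mathbb R^d$, let $X_v=fv$, with flow $\phi_t^v$ on $\Omega$. A *word* is a finite composition of these flows, defined wherever the trajectories exist. Words are exactly the maps produced by admissible headings, and the inverse of a word is a word. They act transitively on $\Omega$, since one agent can follow any polygonal path.

Let $\mathfrak L_0$ be the Lie algebra generated by the $X_v$, with $[U,W]=DW\,U-DU\,W$. The flows are complete in case (E) and under linear growth. In these *complete cases*, let $\mathfrak L$ be generated by all $g_*X_v$, where $g$ is a word. In the remaining *analytic case*, put $\mathfrak L=\mathfrak L_0$. Since $\operatorname{div}(X_v/f)=0$, all words and all fields of $\mathfrak L$ preserve the volume $dx/f$.

We use the following published results.

**(T1)** The orbits of a family of smooth vector fields are immersed submanifolds. Their tangent spaces are spanned by the images of the fields under compositions of the flows. For analytic families, the tangent spaces are the values of the generated Lie algebra [14, Ch. 5]. Hence the set reachable from $(x_1,\dots,x_M)$ has tangent space

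$$\{(W(x_1),\dots,W(x_M)):W\in\mathfrak L\}. \tag{4}$$

**(T2)** A finite-dimensional Lie algebra of vector fields that is generated by complete fields consists of complete fields [15, Ch. IV].

**(T3)** Finite-dimensional representations of $\mathfrak{sl}_d$ are completely reducible. The representation $\Lambda^2\mathbb R^d$ is irreducible. So is the space $S^k$ of divergence-free vector fields that are homogeneous polynomials of degree $k$ [16].

**(T4)** Give tuples of formal power series the topology in which convergence means that each coefficient is eventually constant. Continuous linear maps send closed subspaces to closed subspaces. A continuous linear bijection between closed subspaces has a continuous inverse. These are standard properties of linearly compact spaces [12].

Write $j_x^kW$ for the Taylor polynomial of $W$ of order $k$ at $x$. Let $\mathfrak g^k(x)$ consist of the degree-$k$ Taylor terms at $x$ of those $W\in\mathfrak L$ whose lower terms vanish. Then

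$$\mathfrak g^0=\mathbb R^d,\qquad \mathfrak g^k\subset S^k,\qquad [\mathfrak g^k,\mathfrak g^l]\subset\mathfrak g^{k+l-1}.$$

The middle inclusion is the lowest-order term of $\operatorname{div}(W/f)=0$. We regard $\mathfrak g^1$ as a subalgebra of the matrix algebra $\mathfrak{sl}_d$.

*Lemma 2:* A word $g$ defined at $x$ carries $j_x^k\mathfrak L$ onto $j_{g(x)}^k\mathfrak L$. Consequently, $Dg(x)$ carries $\mathfrak g^k(x)$ onto $\mathfrak g^k(g(x))$.

*Proof:* In the complete cases, $g_*\mathfrak L=\mathfrak L$. In the analytic case, the curve $t\mapsto j_x^k((\phi^v_t)^*W)$ is analytic. Its derivatives at zero are $j_x^k(\operatorname{ad}_{X_v}^nW)$, so it stays in the finite-dimensional space $j_x^k\mathfrak L$. Apply this to each factor of $g$ and of $g^{-1}$. ∎

## IV. The Dynamics Near One Agent

In this section, we show that $\mathfrak g^k=S^k$ for all $k$ unless $f$ is exceptional. Write $a\odot b=ab^\top+ba^\top$, and define

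$$\mathcal B(x)=\{B=B^\top: AB\in\mathfrak g^1(x)\text{ for every skew-symmetric }A\}.$$

*Lemma 3:* The space $\mathcal B(x)$ contains $\nabla^2f(x)$. For $B,B'\in\mathcal B(x)$, $E\in\mathfrak g^1(x)$ and $u,v\in\mathbb R^d$,

$$E^\top B+BE\in\mathcal B(x), \tag{5}$$

$$Bu\odot B'v-Bv\odot B'u\in\mathcal B(x). \tag{6}$$

For a word $g$ with $J=Dg(x)$, we have $\mathcal B(g(x))=J^{-\top}\mathcal B(x)J^{-1}$.

*Proof:* Direct computation gives

$$[X_u,X_v]=(\partial_uf)X_v-(\partial_vf)X_u=f\,(vu^\top-uv^\top)\nabla f. \tag{7}$$

Thus $fA\nabla f\in\mathfrak L$ for every skew $A$. Subtracting $X_{A\nabla f(x)}$ gives a field that vanishes at $x$ and has linear part $f(x)A\nabla^2f(x)$. This proves the first claim.

Next, (5) follows from

$$EAB-ABE=(EA+AE^\top)B-A(E^\top B+BE),$$

because $EA+AE^\top$ is skew. Taking $E=(uv^\top-vu^\top)B'$ in (5) gives (6). The last claim follows from Lemma 2 and $JABJ^{-1}=(JAJ^\top)(J^{-\top}BJ^{-1})$. ∎

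*Lemma 4:* If $f$ has no period, then $\mathfrak g^1(x)$ acts irreducibly on $\mathbb R^d$ for every $x$.

*Proof:* Call $(x,\xi)$ *special* if $\xi\ne0$ lies in a proper $\mathfrak g^1(x)$-invariant subspace. By Lemma 2, words carry special pairs to special pairs.

Let $(x,\xi)$ be special and put $H=\nabla^2f(x)$. If $\xi^\top H\xi\neq0$, the vectors $AH\xi$ with $A$ skew fill the hyperplane $(H\xi)^\perp$. Together with $\xi$ they span $\mathbb R^d$, which is impossible. So $\xi^\top H\xi=0$.

The flow of $X_\xi$ preserves the direction $\xi$. It moves $x$ through its whole component $I$ of $(x+\mathbb R\xi)\cap\Omega$. Hence $\partial_\xi^2f=0$ on $I$, and $f$ is affine on $I$. A nonzero slope contradicts positivity in case (L). In case (E), $I$ could not end in the direction of increase, which contradicts boundedness. Therefore $f$ is constant on $I$, and $I$ is the whole line.

In particular, $\langle\nabla f(x),\xi\rangle=0$ for every special pair. Along any word, a tangent vector obeys $\dot\xi=\langle\nabla f,\xi\rangle v$, so a special vector stays constant. By transitivity, the same $\xi$ is special at every point of $\Omega$. It is then a period. ∎

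*Lemma 5:* Suppose $\mathfrak g^1(x)$ acts irreducibly. Then $\mathfrak g^1(x)=\mathfrak{sl}_d$, or $\mathcal B(x)=0$, or $\mathcal B(x)$ is spanned by one invertible matrix.

*Proof:* Assume that the last two alternatives fail.

*Step 1: $\mathcal B$ contains a nonzero singular matrix.* We may assume that $\mathcal B$ contains independent $B,B'$ with $B$ invertible. If $B^{-1}B'$ has a real eigenvalue $\alpha$, take $B'-\alpha B$.

Otherwise, let $\alpha+\mathrm i\beta$ be an eigenvalue and replace $B'$ by $(B'-\alpha B)/\beta$. There are then independent $u,v$ with $B'u=Bv$ and $B'v=-Bu$. By (6), $\mathcal B$ contains $Bu\odot Bu+Bv\odot Bv$, which is semidefinite of rank two. For $d\ge3$ this matrix is singular. For $d=2$ it is definite, and using it in the role of $B$ returns us to the case of real eigenvalues.

*Step 2: $\mathcal B$ contains a matrix of rank one.* Take $B\in\mathcal B$ from Step 1 and $u\ne0$ with $Bu=0$. We may assume $\operatorname{rank}B\ge2$. By (5), the common kernel of $\mathcal B$ is $\mathfrak g^1$-invariant, so it is zero. Hence $a=B'u\ne0$ for some $B'\in\mathcal B$. By (6), $a\odot b\in\mathcal B$ for all $b\in\operatorname{Im}B$.

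If $a\in\operatorname{Im}B$, we are done. Otherwise, take independent $b_1,b_2\in\operatorname{Im}B$ and $u_1,u_2\perp a$ with $\langle b_k,u_l\rangle=\delta_{kl}$. Applying (6) to $a\odot b_1$, $a\odot b_2$, $u_1$ and $u_2$ gives $a\odot a\in\mathcal B$.

*Step 3.* By (5), the set $\{a:aa^\top\in\mathcal B\}$ is invariant under $e^{tE^\top}$ for all $E\in\mathfrak g^1$. By irreducibility, it contains a basis $a_1,\dots,a_d$. Let $u_1,\dots,u_d$ be the dual basis. The matrices $Aa_ka_k^\top\in\mathfrak g^1$ include $u_la_k^\top$ for all $l\ne k$. These are the off-diagonal matrix units in this basis, and they generate $\mathfrak{sl}_d$. ∎

*Lemma 6:* If $f$ is not exceptional, then $\mathfrak g^1=\mathfrak{sl}_d$ at every point.

*Proof:* Suppose not. By Lemmas 3–5 and transitivity, either $\mathcal B=0$ everywhere, or $\mathcal B$ is everywhere spanned by an invertible matrix. In the first case, $\nabla^2f=0$ and $f$ is exceptional.

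In the second case, the conditions $K(x)^{-1}\in\mathcal B(x)$ and $|\det K(x)|=f(x)^2$ determine a symmetric matrix $K(x)$ up to sign. Words preserve $dx/f$, so $\det Dg(x)=f(g(x))/f(x)$. Lemma 3 then gives

$$Dg(x)\,K(x)\,Dg(x)^\top=\pm K(g(x)). \tag{8}$$

Fix $x_0\in\Omega$. The map $v\mapsto\phi_1^v(x_0)$ is a local diffeomorphism at zero. Transporting $K(x_0)$ by these flows therefore gives a smooth choice of $K$ near $x_0$. By continuity, (8) holds with the plus sign for $g=\phi_t^v$ and small $t$. Differentiating at $t=0$ yields

$$\partial_vK=v\odot b,\qquad b=K\nabla f/f.$$

Equality of mixed derivatives gives $e_k\odot\partial_lb=e_l\odot\partial_kb$. For $k\ne l$, the $(k,k)$ and $(k,l)$ entries read $\partial_lb_k=0$ and $\partial_lb_l=\partial_kb_k$. Since $d\ge2$, it follows that $b=\kappa x+b_0$ with constant $\kappa$ and $b_0$. Integrating,

$$K(x)=\begin{bmatrix}I&x\end{bmatrix}\begin{bmatrix}K_0&b_0\\ b_0^\top&\kappa\end{bmatrix}\begin{bmatrix}I&x\end{bmatrix}^\top$$

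for a constant matrix $K_0$. By the Cauchy–Binet formula, $\det K$ is a quadratic form in the maximal minors of $[\,I\ \ x\,]$. Up to sign, these are $1$ and the coordinates of $x$. Thus the third derivatives of $f^2=\pm\det K$ vanish near $x_0$. Since $x_0$ is arbitrary and $\Omega$ is connected, $f$ is exceptional. ∎

*Lemma 7:* If $f$ is not exceptional, then $\mathfrak g^2\neq0$ at every point.

*Proof:* Suppose $\mathfrak g^2=0$ at one point, and hence at all points.

*Step 1: $\mathfrak L$ is finite-dimensional.* On $\mathfrak L$, the jet $j_x^2W$ is now a linear function of $j_x^1W$. Put $W_t=(\phi_t^v)^*W$, so that $\partial_tW_t=[X_v,W_t]$. By Lemma 2, $j_x^1W_t$ satisfies a homogeneous linear ODE. So the vanishing of $j^1W$ propagates along words, and $j_x^1W=0$ implies $W=0$. Thus $\mathfrak L$ is finite-dimensional. It follows that $(\phi_t^v)^*=e^{t\operatorname{ad}X_v}$ on $\mathfrak L_0$, and therefore $\mathfrak L=\mathfrak L_0$.

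*Step 2: We are in case (L), and the flows are complete.* For independent $u,v$, induction gives $\operatorname{ad}_{X_v}^nX_u=(X_v^nf)\,u$ modulo fields parallel to $v$. These brackets are linearly dependent. Hence $h(t)=f(\phi_t^v(x))$ solves a linear ODE with constant coefficients.

In case (E), aim $v$ from $x$ at a boundary point. Then $h$ is positive and bounded on $\mathbb R$, and $h(t)\to0$ as $t\to+\infty$. This is impossible, because a bounded solution of such an ODE is almost periodic. In case (L), the speed is bounded on bounded time intervals, so each $X_v$ is complete. By (T2), all fields of $\mathfrak L$ are complete.

*Step 3: The fields are affine in suitable global coordinates.* By Lemma 6, the fields vanishing at a point $x$ form a subalgebra $\mathfrak h\cong\mathfrak{sl}_d$. By (T3), $\mathfrak L=\mathfrak h\oplus V$, where $V$ is the standard representation.

The irreducible representation $\Lambda^2V$ is isomorphic to neither summand. Indeed, their dimensions differ from its own except when $d=3$, and then $\Lambda^2V\cong V^*\not\cong V$. Thus $[V,V]=0$, and $V$ is an abelian ideal. Being an ideal, it is invariant under words, so it spans every tangent space.

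The complete commuting flows of $V$ give a covering map $\mathbb R^d\to\Omega=\mathbb R^d$, which must be a diffeomorphism. In the resulting coordinates $y$, the elements of $V$ are the constant fields. Since $[V,\mathfrak L]\subset V$, we have $X_v=L_vy+b_v$. The matrices $L_v$ generate $\mathfrak L/V\cong\mathfrak{sl}_d$. The volume $dx/f$ is invariant under $V$, so it is a constant multiple of $dy$, and the $L_v$ are traceless.

*Step 4: The case $d=2$.* For $v\ne0$, the field $X_v$ has no zero, so $L_v$ is singular. The determinant is a nondegenerate quadratic form on the three-dimensional space $\mathfrak{sl}_2$. A subspace on which it vanishes has dimension at most one and cannot generate $\mathfrak{sl}_2$. This is a contradiction.

*Step 5: The case $d\ge3$.* In the coordinates $y$, put $P=\det[X_{e_1},\dots,X_{e_d}]$. This is a real polynomial of degree at most $d$. Evaluating $dx/f$ on the frame shows that $P$ is a nonzero constant times $f^{d-1}$. In particular, $P$ has no real zero, and (7) becomes

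$$(d-1)P\,[X_u,X_v]=(X_uP)X_v-(X_vP)X_u. \tag{9}$$

Let $p$ be an irreducible complex factor of $P$, of multiplicity $m$. Dividing (9) by $p^{m-1}$ and reducing modulo $p$ gives

$$(X_up)X_v\equiv(X_vp)X_u\pmod p. \tag{10}$$

If $p$ divided every $X_up$, it would divide $Wp$ for every $W\in\mathfrak L$. This is impossible because $\mathfrak L$ contains the constant fields. So $p$ does not divide $r=X_{e_k}p$ for some $k$.

In the determinant defining $P$, replace each column $X_{e_l}$, $l\ne k$, by $rX_{e_l}-(X_{e_l}p)X_{e_k}$. By (10), $p^{d-1}$ divides $r^{d-1}P$, so $m\ge d-1$. Since $2(d-1)>d$, the polynomial $P$ is constant or a multiple of a power of one linear polynomial. A real polynomial of the second kind has a real zero. Hence $P$ and $f$ are constant, and $f$ is exceptional. ∎

The last step of this section is classical [11].

*Lemma 8:* If $f$ is not exceptional, then $\mathfrak g^k=S^k$ for every $k$ at every point. Moreover, $\partial_vS^{k+1}=S^k$ for all $k\ge0$ and $v\ne0$.

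*Proof:* Each $\mathfrak g^k$ is an $\mathfrak{sl}_d$-submodule of the irreducible module $S^k$. Lemma 7 gives $\mathfrak g^2=S^2$. Writing $x_1,x_2$ for coordinates here,

$$[x_1^2e_2,\;x_2^ke_1]=kx_1^2x_2^{k-1}e_1-2x_1x_2^ke_2\ne0,$$

and the first claim follows by induction.

Every $W\in S^k$ has the form $W_i=\sum_j\partial_jA_{ij}$, where $A_{ij}=(W_ix_j-W_jx_i)/(k+d-1)$. Choose a skew homogeneous polynomial matrix $\tilde A$ with $\partial_v\tilde A=A$. Then $\tilde W_i=\sum_j\partial_j\tilde A_{ij}$ defines an element of $S^{k+1}$ with $\partial_v\tilde W=W$. ∎

## V. The Controllability Analysis

We now pass from one agent to the whole swarm.

*Lemma 9:* If $f$ is not exceptional, then every formation in $\Omega^M$ is reachable from every other, for every $M$.

*Proof:* Fix a formation $(x_1,\dots,x_M)$. Let $\hat{\mathfrak L}$ be the closure, in the topology of (T4), of the $M$-tuples of Taylor series of fields of $\mathfrak L$ at these points. Its $i$th projection $\mathfrak S_i$ is closed. By Lemma 8, the leading terms of degree $k$ in $\mathfrak S_i$ fill $S^k$. Any closed subspace of $\mathfrak S_i$ with all these leading terms equals $\mathfrak S_i$, by successive approximation. This has two consequences.

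*(a) A nonzero closed ideal of $\mathfrak S_i$ equals $\mathfrak S_i$.* Bracketing with an element of constant term $u$ applies $\partial_u$ to the leading term. Repeating this produces an element of the ideal with constant term $v\ne0$. Its brackets with $\mathfrak S_i$ supply the leading terms $\partial_vS^{k+1}=S^k$ for all $k$.

*(b) A proper open subalgebra of $\mathfrak S_i$ contains only series with zero constant term.* An open subalgebra is closed and has leading terms $S^k$ for all large $k$. If it contains an element with constant term $v\neq0$, descending induction with $\partial_vS^{k+1}=S^k$ gives all leading terms.

*Step 1: Pairs.* For $i\ne j$, we claim that the closed projection $\hat{\mathfrak L}_{ij}$ equals $\mathfrak S_i\times\mathfrak S_j$. The set $\{U:(U,0)\in\hat{\mathfrak L}_{ij}\}$ is a closed ideal of $\mathfrak S_i$. If it is nonzero, or its counterpart in $\mathfrak S_j$ is nonzero, the claim follows from (a).

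Otherwise, $\hat{\mathfrak L}_{ij}$ is the graph of a Lie algebra isomorphism, which is a homeomorphism by (T4). By (b), it sends series with zero constant term to series with zero constant term. Thus $W(x_i)=0$ implies $W(x_j)=0$ for $W\in\mathfrak L$. By (4), the two-agent orbit $O$ through $(x_i,x_j)$ has dimension $d$.

The tangent space of $O$ at $(x,y)$ is therefore $\{(f(x)v,f(y)v):v\in\mathbb R^d\}$. The brackets (7) are tangent to $O$, so $A\nabla f(x)=A\nabla f(y)$ for every skew $A$. Hence $\nabla f(x)=\nabla f(y)$ on $O$. Along (1), we have $\frac{d}{dt}\log f(x)=\langle\nabla f(x),v\rangle$. It follows that $\rho=f(y)/f(x)$ is constant on $O$, and so is $a=y-\rho x$. Thus

$$f(\rho x+a)=\rho f(x) \tag{11}$$

on the first projection of $O$, which is open.

In the complete cases, both projections of $O$ equal $\Omega$. In the analytic case, (11) extends to $\mathbb R^d$. In case (L), $\rho\ne1$ would force $f=0$ at the fixed point of $x\mapsto\rho x+a$. In case (E), taking suprema in (11) gives $\rho=1$. In both cases, $a=x_j-x_i$ is a period. This contradiction proves the claim.

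*Step 2: The swarm.* Fix $i$. For each $j\ne i$, Step 1 provides an element of $\hat{\mathfrak L}$ with zero $j$th component and arbitrary $i$th component. An iterated bracket of these $M-1$ elements has all components zero except the $i$th. That component can be made nonzero, since $\mathfrak g^1=\mathfrak{sl}_d$ shows that $\mathfrak S_i$ is not nilpotent. By (a), $\hat{\mathfrak L}$ contains the whole $i$th factor.

Hence $\hat{\mathfrak L}=\prod_i\mathfrak S_i$, and the space (4) equals $(\mathbb R^d)^M$. Every orbit in the space of formations is therefore open. This space is connected because $\Omega$ is connected and $d\ge2$, so it is a single orbit. ∎

*Theorem 1:* Let $d\ge2$ and let Assumption 1 hold. For (1) with the linear mapping (2), the following are equivalent:

1. The swarm is controllable for every $M$.
2. The swarm is controllable for $M=2$.
3. The objective $z$ has no period, and $z^2$ is not a polynomial of degree at most two.

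If $z$ has no period and these conditions fail, then

$$z(x)=\sqrt{s^2+(x-x^*)^\top Q(x-x^*)} \tag{12}$$

for some $s>0$, $Q\succ0$ and $x^*$. In that case, the reachable formations are exactly the images of the initial one under the orientation-preserving isometries of a hyperbolic metric on $\mathbb R^d$.

*Proof:* Lemma 9 shows that 3) implies 1), and 1) implies 2). If $a$ is a period, two agents that start with $x_2-x_1=a$ keep this difference, so 2) fails.

Suppose now that $z$ has no period and $z^2$ has degree at most two. Positivity makes the Hessian of $z^2$ positive semidefinite. Along a null direction of the Hessian, $z^2$ would be affine and positive, hence constant. So the Hessian is definite, and (12) holds.

The map $x\mapsto(w_0,w)=(z(x),Q^{1/2}(x-x^*))$ identifies $\mathbb R^d$ with the hyperboloid $w_0^2-\|w\|^2=s^2$, $w_0>0$. With $u=\gamma Q^{1/2}v$, the law (1) becomes

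$$\dot w_0=\langle w,u\rangle,\qquad \dot w=w_0u.$$

These flows are the Lorentz boosts. They generate the connected Lorentz group, which is the group of orientation-preserving isometries of the hyperboloid. The hyperbolic distance between any two agents is conserved, so 2) fails. ∎

*Theorem 2:* Let $d\ge2$, let the agents start at distinct points, and let Assumption 2 hold. For (1) with the exponential mapping (3), a formation is reachable if and only if the agents that start on $\{z=c\}$ are at their initial positions and all other agents are in $\Omega$.

*Proof:* Necessity was shown in Section II. Sufficiency follows from Lemmas 1 and 9, applied to the agents in $\Omega$. ∎

*Corollary 1:* Suppose that Assumption 1 and condition 3) of Theorem 1 hold, and fix any point $x^*$, such as a global minimizer. There are a heading pattern of duration $\tau$ and a number $\theta<1$, both independent of $M$, with the following property. Under the linear mapping, every formation can be steered in a finite time $T$ to one from which repeating the pattern gives

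$$\max_i\|x_i(T+n\tau)-x^*\|\le\theta^n,\qquad n=0,1,2,\dots$$

*Proof:* Words act on pairs $(x,\xi)$, $\xi\ne0$, by $(g(x),Dg(x)\xi)$. By (T1), the tangent space of an orbit consists of the vectors $(W(x),DW(x)\xi)$ with $W\in\mathfrak L$. By Lemma 6, these fill $\mathbb R^{2d}$. The space of pairs is connected, so the action is transitive. Hence some word $g$ satisfies $g(x^*)=x^*$ and $Dg(x^*)\xi=\xi/2$ for some $\xi\ne0$.

The stable manifold theorem [17] applies to any fixed point with an eigenvalue of modulus less than one. It gives a manifold of positive dimension through $x^*$ on which all iterates of $g$ are defined and $\|g^n(y)-x^*\|\le c_0\theta^n\|y-x^*\|$, with $\theta<1$. By Theorem 1, we can place the agents at distinct points of this manifold within distance $1/c_0$ of $x^*$. We then repeat $g$. ∎

*Remark 1:* If $z$ is globally $L$-Lipschitz, then $\|x_i(t)-x_j(t)\|\ge e^{-\gamma Lt}\|x_i(0)-x_j(0)\|$ for every heading. For such objectives, gathering cannot be faster than exponential.

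*Remark 2:* Assumption 1 cannot be weakened to smoothness and positivity alone. On $\mathbb R^2$, take $z(p,q)=1+q^2+\beta(p,q)$, where $\beta\ge0$ is a nonzero smooth function with compact support in $\{|q|<1\}$. Condition 3) holds. Start two agents with $\arctan q_2-\arctan q_1=5\pi/6$. This quantity is conserved while both agents have $|q|>1$, and its value forces $q_1<-\sqrt3$ and $q_2>\sqrt3$. Neither agent can ever reach the support of $\beta$.

*Remark 3:* Under Assumption 2, no heading improves $\bar z$ in continuous time. The improvements that [1] attributes to overshoot therefore come from finite steps. Theorem 2 shows that the barrier $\{z=c\}$ is the only constraint on the moving agents.

## VI. Examples

We check the hypotheses for the two test problems of [1], and then illustrate the exceptional case.

### A. Data-Driven LQR

Consider the finite-horizon cost $z(K)$ of [1, Eq. (26)], with positive definite weights, a fixed initial state $\xi_0\ne0$, and a gain $K$ with at least two entries. It is a positive polynomial in $K$. Assume that for some gain $K_0$, the states $\xi_0,\dots,\xi_{T-1}$ span the state space.

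If $\Delta$ were a period, the polynomial $s\mapsto z(K_0+s\Delta)$ would be constant. Each state and input would be a bounded polynomial in $s$, and hence constant. Since $u_t=-(K_0+s\Delta)\xi_t$, this gives $\Delta\xi_t=0$ for all $t<T$, so $\Delta=0$. Thus $z$ has no period.

A positive nonconstant polynomial has degree at least two, so $z^2$ has degree at least four. Theorem 1 and Corollary 1 therefore apply, whether or not the plant is stable.

### B. Rosenbrock Optimization

The function in [1, Eq. (27)] is a positive polynomial with a unique global minimizer. It therefore satisfies condition 3).

Its sublevel sets are bounded, so $\{z>c\}$ has exactly one unbounded component. A bounded component would contain a local maximum, which is impossible because $z$ is strictly convex in its last coordinate. Hence Assumption 2 holds for every initial formation, and Theorem 2 applies as well.

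### C. The Pseudo-Huber Loss

Under the linear mapping with $z=\sqrt{1+\|x\|^2}$, the quantity $z(x_i)z(x_j)-\langle x_i,x_j\rangle$ is conserved. It exceeds one for distinct agents, so no heading can gather even two agents at the minimizer. In contrast, $z=\epsilon+\sqrt{1+\|x\|^2}$ satisfies condition 3) for every $\epsilon>0$. An arbitrarily small offset in the measurements thus turns a rigid swarm into one that is controllable at every size.

## VII. Conclusion

In this letter, we classified the positive objectives, analytic or smooth with at most linear growth, for which one shared heading controls a SUSD swarm of any size under the linear mapping. The only obstructions are periodicity and the hyperbolic rigidity of the pseudo-Huber losses. Under Assumption 2, we also found the exact reachable set for the exponential mapping.

These are existence results in continuous time. The headings depend on the objective, and we give no bound on the transfer time. Finding efficient headings from measured values alone, and extending the classification to the $C^2$ objectives allowed in [1], remain open.
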